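# A short convergence proof for the Majorize-Minimize line search with barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Chouzenoux, Moussaoui and Idier introduced a Majorize-Minimize (MM) line search for criteria with logarithmic, entropic or power barriers on linear constraints. They proved that it makes gradient related and nonlinear conjugate gradient methods converge for any fixed number of inner iterations. We give a short, self-contained proof under their standing hypotheses: a bounded level set away from the boundary, a Lipschitz gradient near that set, and uniformly bounded quadratic majorants of the non-barrier term, with a nondegeneracy condition. The proof uses only two inequalities on the line search. For conjugate gradient methods, with directions oriented downhill, the conclusion is that the lower limit of the gradient norm is zero. As in the original, strong convexity is required when the formula involves the Hestenes-Stiefel denominator with the Polak-Ribière numerator. The additional hypotheses originally imposed on the PRP+, Fletcher-Reeves and Dai-Yuan formulas are removed.

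**Keywords** Majorize-minimize algorithm · barrier function · line search · nonlinear conjugate gradient · global convergence

## 1 Introduction

Consider the minimization of

$$F(x)=P(x)+\mu B(x),\qquad B(x)=\sum_{i=1}^m\psi_i(C_i(x)),\qquad \mu>0, \tag{1}$$

over $\mathcal C=\{x\in\mathbb R^n: C_i(x)>0 \text{ for all } i\}$, where $C_i(x)=a_i^Tx+\rho_i$, $a_i\neq0$, and $P$ is differentiable on $\mathcal C$. Each $\psi_i(u)$ is a positive multiple of $-\log u$, of $u\log u$, or of $-u^r$ with $0<r<1$. In all three cases,

$$\psi_i''(u)=\kappa_i u^{-p_i}\quad\text{for some }\kappa_i>0,\ p_i\in[1,2]. \tag{2}$$

A descent method produces iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k\le0,\qquad g_k=\nabla F(x_k). \tag{3}$$

Chouzenoux, Moussaoui and Idier ([3], see also [4]) compute $\alpha_k$ by $J$ successive minimizations of a log-quadratic majorant. Their work extends the quadratic stepsize rules of [12, 1, 9] to barriers. Its main result is convergence for every $J\ge1$, in particular for the nonlinear conjugate gradient (NLCG) algorithm ([3, Th. 2 and 3]).

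The proof in [3] starts from the explicit minimizer of the majorant. It bounds the first inner step on both sides, compares the later steps with the first, derives the first Wolfe condition, and bounds the stepsize from below using a concave minorant. The NLCG theorems are then referred to the analyses of Labat and Idier ([9]) and of Gilbert and Nocedal ([7]).

The proof below needs no formula for the minimizer, no Wolfe condition, no sufficient descent condition and no outside convergence theorem. Let $z_k=|g_k^Td_k|/\|d_k\|$. We show that the line search lowers $F$ by at least a constant times $z_k^2$, and changes the gradient by at most a constant times $z_k$. Each convergence theorem then takes a few lines. Our Theorems 1, 2 and 3 correspond to those with the same numbers in [3], for the MM stepsize, and Theorem 3 has fewer hypotheses.

Several ingredients have antecedents. The majorant is that of [3], and the recursion in Property 3 is a shorter form of the one in [3, Lem. 7]. For quadratic majorants, estimates like Property 2 appear in [2, Lem. 2–4]. Bounding the directions and then contradicting the Zoutendijk condition is a known route for Polak-Ribière type methods with controlled steps ([11, 8, 12, 1, 9]). Lemma 1 adapts the argument on consecutive iterations of [5, Th. 2.3]. The telescoping in Theorem 3 goes back to Zoutendijk ([13]) and to Dai and Yuan ([6]); see [10, Th. 4.3] for a recent joint treatment under Wolfe conditions. Our detailed comparison is with [3], since the full texts of [4] and [9] were not available to us.

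The hypotheses are stated in §2 and the line search is described in §3. The two inequalities are proved in §4, and the convergence theorems in §5.

## 2 Preliminaries

**Assumption 1** The level set $\mathcal L_0=\{x\in\mathcal C:F(x)\le F(x_0)\}$ has a bounded neighborhood $\mathcal V$ on which $\nabla F$ is $L$-Lipschitz and $C_i\ge\varepsilon_0>0$ for all $i$.

Passing to its interior, we take $\mathcal V$ open. The set $\mathcal L_0$ is compact, and we fix $\eta>0$ with $\|\nabla F\|\le\eta$ on $\mathcal L_0$.

**Assumption 2** There are constants $0\le\nu_1\le\nu_2$ and symmetric matrices $M(x)$ with spectrum in $[\nu_1,\nu_2]$ such that, for all $x,x'\in\mathcal V$,

$$P(x')\le Q(x',x):=P(x)+\nabla P(x)^T(x'-x)+\tfrac12(x'-x)^TM(x)(x'-x).$$

Moreover, either $\nu_1>0$ or the vectors $a_i$ span $\mathbb R^n$.

**Assumption 3** There is $\lambda>0$ such that $(\nabla F(x)-\nabla F(x'))^T(x-x')\ge\lambda\|x-x'\|^2$ for all $x,x'\in\mathcal V$.

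Assumptions 1 and 2 hold throughout. Assumption 3 is used only in one case of Theorem 2.

*Remark 1* Assumptions 1 and 3 have the same numbers in [3], and Assumption 2 combines its Assumptions 4 and 5. The bound $C_i\ge\varepsilon_0$ is the standing inequality (8) of [3], inferred there from the blow-up of $\nabla B$. It is automatic if $\nabla P$ is bounded on $\mathcal V$, because $\nabla B(x)^T(x_0-\bar x)\to-\infty$ as $x\to\bar x\in\partial\mathcal C$. We state it explicitly because $P$ must not cancel the barrier. Otherwise $F(x)=x$ on $(0,1)$, with $P=F-\mu B$ concave and $M=0$, would meet the other requirements of Assumptions 1 and 2 while $g_k=1$ for all $k$.

## 3 MM line search for barrier functions

### 3.1 The majorant function

One *MM step* from $x\in\mathcal L_0$ along a vector $d$ is defined as follows. If $\nabla F(x)^Td=0$, the point does not move. Otherwise, choose $e=\pm d/\|d\|$ so that

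$$\sigma=-\nabla F(x)^Te>0,$$

and let $R=\sup\{t:x+te\in\mathcal C\}$. Put $w_i=\mu(a_i^Te)^2\psi_i''(C_i(x))$ and

$$q=e^TM(x)e+\sum_{i:\,a_i^Te>0}w_i,\qquad w=\sum_{i:\,a_i^Te<0}w_i .$$

The step leads to $x+\tau e$, where $\tau$ minimizes over $[0,R)$ the function

$$h(t)=F(x)-\sigma t+\tfrac12qt^2+wR\Big(R\log\frac R{R-t}-t\Big).$$

We have $R=\infty$ exactly when $w=0$, and the last term is then omitted. Equivalently,

$$h(0)=F(x),\qquad h'(0)=-\sigma,\qquad h''(t)=q+\frac{w}{(1-t/R)^2}. \tag{4}$$

This is the downhill branch of the convex majorant of [3, §4.1], parametrized by arc length. That branch contains the minimizer, so the step is the same as in [3].

Fix $J\ge1$. From now on, $x_{k+1}$ is the result of $J$ successive MM steps along $d_k$, starting from $x_k$. These steps need not all have the same orientation.

### 3.2 Majorization

**Property 1** If $0\le t<R$ and $x+te\in\mathcal V$, then $F(x+te)\le h(t)$.

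*Proof* By Assumption 2, $F(x+te)\le\varphi(t):=Q(x+te,x)+\mu B(x+te)$. The function $\varphi$ is defined on all of $[0,R)$ and has the same value and slope as $h$ at $0$. By (2),

$$\varphi''(t)=e^TM(x)e+\sum_iw_i\,v_i(t)^{-p_i},\qquad v_i(t)=\frac{C_i(x+te)}{C_i(x)}.$$

Each $v_i$ is affine and positive on $[0,R)$, with $v_i(0)=1$. Hence $v_i\ge1$ if $a_i^Te\ge0$, and $v_i(t)\ge1-t/R$ otherwise. Since $0<p_i\le2$, we get $\varphi''\le h''$, and so $\varphi\le h$. ∎

## 4 Properties of the stepsize

### 4.1 One MM step

**Property 2** There are constants $\nu,K>0$, independent of $x\in\mathcal L_0$ and of $d$, with the following property. Whenever $\sigma>0$, the minimizer $\tau$ exists and is unique, $F\le F(x)$ on the segment $[x,x+\tau e]$, and

$$\tau\le\frac\sigma\nu,\qquad F(x+\tau e)\le F(x)-\frac{\sigma^2}{2K}. \tag{5}$$

*Proof* On the compact set $\mathcal L_0$, the numbers $\psi_i''(C_i(x))$ lie between two positive constants. By Assumption 2, $h''(0)=e^TM(x)e+\sum_iw_i$ therefore lies in a fixed interval $[\nu,\bar\nu]$ with $\nu>0$. Since $h''\ge\nu$ and $h(t)\to\infty$ as $t\to R$, there is a unique minimizer $\tau\in(0,R)$, and $\sigma=\int_0^\tau h''\ge\nu\tau$.

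On $[0,\tau]$ we have $h\le F(x)\le F(x_0)$. By Property 1, the segment $[x,x+\tau e]$ thus has the same nonempty intersection with the open set $\mathcal V$ as with the closed set $\mathcal L_0$. Being connected, it lies in $\mathcal L_0$, and $F(x+te)\le h(t)\le F(x)$ on $[0,\tau]$.

Finally, $R\ge R_0:=\varepsilon_0/\max_i\|a_i\|$. Let $K=\max(4\bar\nu,2\eta/R_0)$. Then $\sigma/K\le R/2$, so (4) gives $h''\le4\bar\nu\le K$ on $[0,\sigma/K]$. Hence

$$F(x+\tau e)\le h(\tau)\le h(\sigma/K)\le F(x)-\frac{\sigma^2}{K}+\frac{\sigma^2}{2K}.\qquad∎$$

### 4.2 The complete line search

Write

$$y_k=g_{k+1}-g_k,\qquad\delta_k=-g_k^Td_k\ge0,\qquad z_k=\delta_k/\|d_k\|,$$

with $z_k=0$ if $d_k=0$. Set $\Lambda=(1+L/\nu)^J$.

**Property 3** For every $k$, the segment $[x_k,x_{k+1}]$ lies in $\mathcal L_0$, and

$$F(x_k)-F(x_{k+1})\ge\frac{z_k^2}{2K}, \tag{6}$$

$$z_k+\|y_k\|\le\Lambda z_k. \tag{7}$$

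*Proof* By induction, we may assume $x_k\in\mathcal L_0$. If $z_k=0$, nothing moves. Otherwise, let $x_k=x^0,x^1,\dots,x^J=x_{k+1}$ be the inner iterates. By Property 2, $F\le F(x_k)$ on all the segments $[x^j,x^{j+1}]$, and these cover $[x_k,x_{k+1}]$. The first step has $\sigma=z_k$ and the others do not increase $F$, which gives (6).

Let $s_j=z_k+\|\nabla F(x^j)-g_k\|$. The slope $\sigma$ at $x^j$ is at most $s_j$, so $\|x^{j+1}-x^j\|\le s_j/\nu$ by (5). The Lipschitz condition gives $s_{j+1}\le(1+L/\nu)s_j$. Since $s_0=z_k$, (7) follows. ∎

## 5 Convergence results

### 5.1 Zoutendijk condition

**Property 4** Under Assumptions 1 and 2, $\sum_kz_k^2<\infty$. In particular, $z_k\to0$.

*Proof* Sum (6), and use that $F$ is bounded on the compact set $\mathcal L_0$. ∎

### 5.2 Gradient related directions

The directions are called *gradient related* if, along every subsequence on which $x_k$ tends to a nonstationary point, $d_k$ is bounded and $\liminf\delta_k>0$.

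**Theorem 1** *Under Assumptions 1 and 2, if the directions are gradient related, then $g_k\to0$.*

*Proof* Otherwise, by compactness, a subsequence of $x_k$ tends to a nonstationary point. Along it $\liminf z_k>0$, contrary to Property 4. ∎

### 5.3 Conjugate gradient methods

The NLCG algorithm of [3] starts from $d_0=-g_0$ and sets

$$c_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad d_{k+1}=-\operatorname{sign}(g_{k+1}^Tc_{k+1})\,c_{k+1}. \tag{8}$$

Thus $\delta_{k+1}=|g_{k+1}^Tc_{k+1}|$. The algorithm stops if it reaches a stationary point, so we assume $g_k\ne0$ for all $k$. To cover degenerate cases, $\operatorname{sign}(0)$ may be $0$ or $\pm1$, and we set $\beta_{k+1}=0$ if its formula has a zero denominator.

The relevant quantity is the length of the memory term,

$$b_k=\|\beta_{k+1}d_k\|.$$

Since $\|d_{k+1}\|\le\eta+b_k$, we have

$$\delta_{k+1}\le z_{k+1}(\eta+b_k). \tag{9}$$

**Lemma 1** *For any choice of the $\beta_k$, if $\{b_k\}$ is bounded, then $g_k\to0$.*

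*Proof* By (7), $|g_{k+1}^Td_k|\le(z_k+\|y_k\|)\|d_k\|\le\Lambda z_k\|d_k\|$. With (8), (9) and Property 4, this gives

$$\|g_{k+1}\|^2=-g_{k+1}^Tc_{k+1}+\beta_{k+1}g_{k+1}^Td_k\le z_{k+1}(\eta+b_k)+\Lambda z_kb_k\to0.\qquad∎$$

#### 5.3.1 The two-parameter family

For $\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$, let

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{D_k},\qquad D_k=(1-\mu_k-\omega_k)\|g_k\|^2+\mu_k\,d_k^Ty_k+\omega_k\delta_k. \tag{10}$$

This is the family (75) of [3], with the index of $D_k,\mu_k,\omega_k$ shifted by one. The choices $(\mu_k,\omega_k)=(0,0)$, $(0,1)$ and $(1,0)$ give the Polak-Ribière-Polyak (PRP), Liu-Storey and Hestenes-Stiefel methods, respectively.

**Theorem 2** *Let Assumptions 1 and 2 hold, and suppose that either $\mu_k=0$ for all $k$ or Assumption 3 holds. Then, for every $J\ge1$, the algorithm (8), (10) satisfies $\liminf\|g_k\|=0$.*

*Proof* Suppose instead that $\|g_k\|\ge\gamma>0$ for all $k$. We first check that there is $\zeta>0$ such that

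$$D_k\ge\zeta\min(1,\delta_k)\quad\text{whenever }\delta_k>0. \tag{11}$$

The number $D_k$ is a convex combination of $\|g_k\|^2\ge\gamma^2$, of $\delta_k$ and of $d_k^Ty_k$. Only the last term needs attention, and it occurs only under Assumption 3. In that case $F$ is convex on $[x_k,x_{k+1}]$, so (6) gives

$$\alpha_k\delta_k\ge F(x_k)-F(x_{k+1})\ge\frac{\delta_k^2}{2K\|d_k\|^2}.$$

Hence $\alpha_k>0$ and $d_k^Ty_k\ge\lambda\alpha_k\|d_k\|^2\ge\lambda\delta_k/(2K)$. This proves (11).

By (7), $\|y_k\|\|d_k\|\le\Lambda\delta_k$. With $A=\eta\Lambda/\zeta$, we obtain for $\delta_k>0$

$$b_k\le\frac{\eta\Lambda\delta_k}{\zeta\min(1,\delta_k)}\le A(1+\delta_k).$$

The final bound also holds if $\delta_k=0$, since then $y_k=0$ and $b_k=0$. Now (9) gives

$$b_k\le A+Az_k(\eta+b_{k-1}).$$

By Property 4, $Az_k\le1/2$ for large $k$, so $\{b_k\}$ is bounded. Lemma 1 yields $g_k\to0$, a contradiction. ∎

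#### 5.3.2 The PRP+, Fletcher-Reeves and Dai-Yuan formulas

These are

$$\beta^{\rm PRP+}_{k+1}=\max(\beta^{\rm PRP}_{k+1},0),\qquad\beta^{\rm FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad\beta^{\rm DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

For these formulas, [3, Th. 3] also assumes that the derivative of the quadratic majorant dominates that of $P$ along the search line (its condition (28)). For DY it further assumes that $F$ is convex. Neither hypothesis is needed.

**Theorem 3** *Under Assumptions 1 and 2, for every $J\ge1$, the algorithm (8) with the PRP+, FR or DY formula satisfies $\liminf\|g_k\|=0$.*

*Proof* The proof of Theorem 2 uses only an upper bound on $|\beta_{k+1}|$, so it covers PRP+.

For FR and DY, suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Define $\theta_k\in[0,\pi/2]$ by $\cos\theta_k=z_k/\|g_k\|$. By Property 4, there is an index $N$ with $\sum_{k>N}\cos^2\theta_k\le3/4$. Hence, for $k\ge N$,

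$$\prod_{l=N+1}^k\sin^2\theta_l\ge1-\sum_{l=N+1}^k\cos^2\theta_l\ge\frac14.$$

Projecting (8) onto the hyperplane orthogonal to $g_{k+1}$ gives $\|d_{k+1}\|\sin\theta_{k+1}\le|\beta_{k+1}|\|d_k\|$. Therefore

$$\|d_k\|\le2\|d_N\|\prod_{l=N+1}^k|\beta_l|\qquad(k\ge N). \tag{12}$$

For FR the product telescopes, and $b_k\le2\|d_N\|\eta^2/\gamma^2$. Lemma 1 gives a contradiction.

For DY and $k\ge N$, we have $\beta_{k+1}\ne0$, since otherwise $\cos\theta_{k+1}=1$. Thus $d_k^Ty_k\neq0$, and $\delta_k>0$ by (7). Moreover,

$$g_{k+1}^Tc_{k+1}=\beta_{k+1}(g_{k+1}-y_k)^Td_k=-\beta_{k+1}\delta_k,$$

so $|\beta_{k+1}|=\delta_{k+1}/\delta_k$. The product in (12) equals $\delta_k/\delta_N$, and (12) becomes $z_k\ge z_N/2>0$. This contradicts Property 4. ∎

## 6 Conclusion

Under Assumptions 1 and 2, the barrier enters the analysis only through a comparison of second derivatives, and the whole line search is summarized by (6) and (7). These two inequalities give the convergence theorems of [3], with strong convexity needed only when some $\mu_k$ in (10) is positive. They also remove the extra hypotheses of [3, Th. 3]. Since §5 never refers to the form of the majorant, its conclusions hold for any stepsize rule that satisfies Property 3.
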